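# Selective Writing of Updates From Many Equal-Rate Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bufferless, non-preemptive writer with exponential$(\mu)$ write times publishes updates from $n$ independent rate-$\lambda$ Poisson sources in a shared memory. A decision that uses every source is as old as the oldest stored update. We ask how small the time average of this max-age can be if the writer may refuse updates while idle. With $a=n/\mu$ and $b=(\ln n)/\lambda$, we show that as $n\to\infty$ the optimum over all causal policies is asymptotic to
$$\min_{k\in\{1,2,\ldots\}}\Big(k+\frac12\Big)\Big(\frac{\max(a,b)}{k}+\min(a,b)\Big),$$
uniformly in $\lambda$ and $\mu$. It is attained by a writer that works in bursts and never inspects an age. For fixed $a$ and $b$, admitting a source whenever its age reaches a common threshold is asymptotically strictly suboptimal, and it loses a factor of at least $4/3$ when $a=b$.

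## I. Introduction

An edge server that maps a busy intersection may draw on hundreds of cameras, vehicles and roadside sensors. The sensors publish measurements to a shared memory, and a decision process reads the full set. The map can be trusted only as of its oldest measurement, so a single neglected sensor makes it stale.

The writer that fills the memory faces a conflict. Keeping most sources fresh requires it to be busy. Catching the last few stale sources requires it to be idle when their updates happen to arrive.

**Considered Problem:** Ramani, Seskar and Yates [1] derived the average *max-age* in the memory for two Poisson sources and a bufferless writer that accepts every update it can. They observed that such a writer spends time on sources that are already fresh and blocks those that are not. We ask what a *selective* writer can achieve, and we answer the question for many sources of equal rate.

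**Related Work:** The Age of Information (AoI) and its evaluation as an area go back to [2]. Deliberate idling can reduce the age of a single source [3], [4]. Packet dropping is optimized in [5], and bufferless scheduling with a sum of per-source age costs is studied in [6], [7]. For age averaged over the users of a large multiaccess network, threshold policies are asymptotically optimal [8]. Polling sensors in batches is analyzed in [9], also for age averaged over sensors.

Less is known about the maximum over sources. Serving the oldest source first is optimal when arrivals are synchronized and exponential service can be preempted [10]. It is also optimal over erasure channels when fresh packets are always available [11]. In neither setting does serving one source destroy a rare opportunity to serve another. Monzon Baeza [12] derives order statistics of independent source ages and leaves aside sources coupled through a shared server. The closest work remains [1], which has this coupling but no admission control. We know of no earlier determination of the optimal max-age for this writer.

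## II. System Overview

### A. Writing source updates to the memory

Each of $n$ sources submits fresh updates as an independent Poisson process of rate $\lambda$. Write times are independent exponential$(\mu)$ variables, and a write cannot be interrupted. An update that finds the writer busy is lost. The age $x_i(t)$ is the time since the arrival of the source $i$ update stored in memory, and $\hat x(t)=\max_i x_i(t)$. At time $0$ the writer is idle and all ages are zero.

### B. Selective admission

An update that finds the writer idle may be admitted or discarded. A *causal policy* $\pi$ may randomize and may use the whole past, but it knows neither future arrivals nor future write times. Let
$$\Delta(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T \mathrm E[\hat x(t)]\,dt,\qquad \Delta^*=\inf_\pi\Delta(\pi).$$

*Remark 1:* For a stationary max-age process and the lazy reader of [1], the average age of decision updates is $\mathrm E[\hat x]$ plus a term that does not depend on the writer [1, Theorem 3]. This motivates our objective.

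Throughout, we write
$$\ell=\ln n,\qquad a=n/\mu,\qquad b=\ell/\lambda .$$
Here $a$ is the mean busy time needed to write every source once. To first order, $b$ is the coupon-collector time needed to hear from every source. The offered load $\rho=n\lambda/\mu$ satisfies $a/b=\rho/\ln n$. Define
$$V(a,b)=\min_{k\in\{1,2,\ldots\}}\Big(k+\frac12\Big)\Big(\frac{\max(a,b)}{k}+\min(a,b)\Big).\tag{1}$$
The function $V$ is monotone and homogeneous, and $a+b\le V\le\frac32(a+b)$. With $\gamma=\max(a,b)/\min(a,b)$, an integer $k$ attains the minimum exactly when
$$2k(k-1)\le\gamma\le 2k(k+1).\tag{2}$$
If $\gamma\ge\ell^2$, the term $k=\lceil\ell\rceil$ in (1) equals $(1+O(1/\ell))\max(a,b)$, and hence so does $V$. Except in Appendix B, constants in $O(\cdot)$ are absolute and $n$ exceeds an absolute constant.

### C. Paper Overview and Contributions

Section III constructs a gated writer whose average max-age is at most $(1+o(1))V(a,b)$ as $n\to\infty$. Section IV proves that no causal policy does asymptotically better. The lower bound has two stages. First, with high probability, a window that refreshes every source contains about $a$ units of busy time *followed by* about $b$ units of idle time. Second, we determine exactly how soon a busy-idle schedule can supply this pattern on average. Section V shows that a common age threshold does not attain the optimum.

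## III. Age Under a Gated Writer

### A. The non-selective writer

If every possible update is admitted, the admission times form a renewal process with mean spacing $1/\mu+1/(n\lambda)$, and their source labels are independent and uniform. By [1, Theorem 2(a)] applied to the merged stream, the newest stored update has mean age equal to one mean spacing plus $\rho/(\mu(1+\rho))$. Going back until every label has appeared takes $nH_n-1$ further spacings on average, where $H_n$ is the harmonic number. Hence
$$\Delta(\text{admit all})=\Big(\frac n\mu+\frac1\lambda\Big)H_n+\frac{\rho}{\mu(1+\rho)}\sim a\ln n+b.\tag{3}$$
For $n=2$, the equality is the equal-rate case of [1, Theorem 2(b)].

### B. The gated writer

Deleting the busy periods from the time axis leaves the *idle clock*. Under any causal policy, and from any stopping time on, the arrivals seen on this clock are $n$ fresh independent Poisson processes of rate $\lambda$.

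Let $\kappa$ be the smaller of $\lceil\ell\rceil$ and a minimizer of (1). Set $(k,m)=(\kappa,1)$ if $a\ge b$, and $(k,m)=(1,\kappa)$ otherwise. The *gated writer* operates as follows.

1. The sources are split into groups $0,\ldots,k-1$ of size at most $\lceil n/k\rceil$. Each source has a gate, initially closed.
2. Time is divided into slots $i=0,1,\ldots$. A slot ends when it has accumulated $\beta=(\ell+2\ln\ell)/(m\lambda)$ units of idle time.
3. At the start of slot $i$, the gates of group $i\bmod k$ are opened.
4. The idle writer admits an update if and only if its gate is open. Admission closes that gate.

**Theorem 1.** *For $n$ sources of equal rate, the gated writer satisfies, uniformly in $\lambda$ and $\mu$,*
$$\Delta(\mathrm{gated})\le\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)V(a,b).$$

*Proof.* Put $P=a/k+b/m$. By (2) and the observation after it,
$$(k+m-\tfrac12)P\le(1+O(1/\ell))V.\tag{4}$$
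Mark each arrival on the idle clock with the write time it would receive. Let slot $i$ start at real time $\tau_i$ and have length $Y_i$.

A source last opened at the start of slot $i-j$, with $0\le j<k$, is admitted in slot $i$ with probability $e^{-j\lambda\beta}(1-e^{-\lambda\beta})$, independently of the other sources. These probabilities sum over the sources to at most $v=\lceil n/k\rceil$. Expanding the fourth power of the busy time in the slot gives
$$\mu^4\,\mathrm E[(Y_i-\beta)^4]\le v^4+12v^3+36v^2+24v\le(v+3)^4 .$$
Therefore
$$\|Y_i\|_4\le Y^+:=\beta+(v+3)/\mu\le(1+O(\ln\ell/\ell))P.\tag{5}$$

Between successive openings, a source is written once with probability $1-e^{-k\lambda\beta}$, independently across openings. By the strong law, $\tau_i/i\to\bar Y$ almost surely, where
$$\bar Y=\beta+\frac ak(1-e^{-k\lambda\beta})\ge P-\frac ak e^{-\ell/m}\ge\Big(1-\frac1\ell\Big)P.\tag{6}$$
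The last step uses $e^{-\ell/m}\le m/\ell$ and $a/k\le P/m$. The latter is clear for $m=1$. For $m\ge2$ it follows from $b\ge2m(m-1)a\ge m^2a$.

Every group is opened once in slots $i+1,\ldots,i+k$. Let $N_i$ be the least integer $N\ge k+m-1$ such that every source has an idle-clock arrival between that opening and the end of slot $i+N$. The first such arrival of each source is admitted, and it is written before its slot ends. Since $\lambda\beta\ge1$, a union bound gives
$$\Pr[N_i\ge k+m+j]\le ne^{-(m+j)\lambda\beta}\le\ell^{-2}e^{-j},\qquad j\ge0.$$

Let $C(s)$ be the first time at which all stored time stamps are at least $s$. The integral of $C(s)-s$ over slot $i$ is at most
$$Z_i=\tfrac12Y_i^2+Y_i\sum_{j=1}^{N_i}Y_{i+j}.$$
By Hölder's inequality,
$$\mathrm E[Z_i]\le (Y^+)^2\Big(k+m-\tfrac12+\frac1\ell\sum_{j\ge0}e^{-j/2}\Big)\le\bar Z:=(Y^+)^2\big(k+m-\tfrac12+3/\ell\big).$$

Now $\hat x(t)$ is the measure of $\{s\in[0,t]:C(s)>t\}$, so $\int_0^T\hat x\,dt\le\sum_iZ_i\mathbf 1\{\tau_i\le T\}$. For $i\ge k$, the variable $Z_i$ depends only on marked arrivals from slot $i-k+1$ on, and so it is independent of $\tau_{i-k}$. Thus
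$$\mathrm E\int_0^T\hat x\,dt\le\bar Z\,\big(k+\mathrm E\,\#\{i:\tau_i\le T\}\big).$$
The count is at most $1+T/\beta$, so bounded convergence gives $\Delta(\mathrm{gated})\le\bar Z/\bar Y$. The claim follows from (4)–(6). ∎

## IV. Age Under an Arbitrary Causal Writer

### A. Busy time must precede idle time

Let $B(s,t)$ and $I(s,t)$ be the busy and idle time in $[s,t]$. Call the window $[s,t]$ *$(a,b)$-complete* if some $r\in[s,t]$ satisfies
$$B(s,r)\ge a,\qquad I(r,t)\ge b.$$
The order matters because a causal writer cannot tell in advance which sources will be slow to reappear. Put $a'=(1-3/\ell)a$ and $b'=(\ell-2\ln\ell)/\lambda$.

**Lemma 1.** *Fix a causal policy and a deterministic interval $J$ of length $R$. Except with probability $O\big((1+\ell R/a)\ell^2/n\big)$, every window in $J$ during which all $n$ sources are admitted is $(a',b')$-complete.*

*Proof.* Place a grid of spacing $a/\ell$ on $J$, starting at its left end. For a grid point $\sigma$, let $r\le\infty$ be the first time at which $B(\sigma,r)=(1-2/\ell)a$.

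The number of completions in $[\sigma,r]$ is dominated by a Poisson variable of mean $n-2n/\ell$, and admissions exceed completions by at most one. By Chebyshev's inequality, except with probability $O(\ell^2/n)$, at least $n/\ell$ sources are not admitted in $[\sigma,r]$.

If $r=\infty$, no window starting at or after $\sigma$ then admits all sources. Otherwise, condition on the history at $r$. The probability that all the missing sources appear during the next $b'$ units of idle time is at most
$$(1-e^{-\lambda b'})^{n/\ell}=(1-\ell^2/n)^{n/\ell}\le1/n.$$
Outside these exceptional events, a window $[s,t]$ with $\sigma\le s\le\sigma+a/\ell$ that admits all sources has $s\le r\le t$, $B(s,r)\ge a'$ and $I(r,t)\ge b'$. A union bound over the grid completes the proof. ∎

### B. The best busy-idle schedule

A *schedule* is a locally finite partition of time into busy and idle intervals. Let $F(s)$ be the least $t$ for which $[s,t]$ is $(a,b)$-complete.

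**Theorem 2.** *Let $a,b>0$. For every periodic schedule containing both busy and idle time, the average of $F(s)-s$ over a period is at least $V(a,b)$. If $k$ minimizes (1), equality holds for the schedule that alternates busy and idle intervals of lengths $(a/k,\,b)$ when $a\ge b$, and $(a,\,b/k)$ when $a\le b$.*

The proof is in Appendix A. We need a version for a finite horizon.

**Lemma 2.** *Let $V=V(a,b)$ and $\ell\ge1$. For any schedule on an interval $J$ of length $R=\ell^2V$, the pairs $s<t$ in $J$ for which $[s,t]$ is not $(a,b)$-complete have area $\mathcal A\ge(1-4/\ell)VR$.*

*Proof.* Append to $J$ a pad of $a$ busy units followed by $b$ idle units, and repeat periodically. The pad has length $d=a+b\le V$, and no incomplete window contains a whole pad.

Let $u$ and $u'$ be the suprema of the lengths of the incomplete suffixes and prefixes of $J$. Subwindows of incomplete windows are incomplete, so $u,u'\le\sqrt{2\mathcal A}$. Incomplete windows starting in $J$ have area at most $\mathcal A+du$. Those starting in the pad have area at most $d^2/2+du'+d^2$. Theorem 2 gives
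$$V(R+d)\le\mathcal A+2d\sqrt{2\mathcal A}+\tfrac32d^2,$$
and hence $VR\le\mathcal A+2V\sqrt{2\mathcal A}+V^2/2$. We may assume $\mathcal A\le VR=\ell^2V^2$. The last two terms then total at most $4VR/\ell$. ∎

### C. The optimal max-age

**Theorem 3.** *For $n$ Poisson sources of equal rate $\lambda$ and a bufferless, non-preemptive writer with exponential$(\mu)$ write times,*
$$\Delta^*=\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\,V\Big(\frac n\mu,\frac{\ln n}{\lambda}\Big),$$
*uniformly in $\lambda$ and $\mu$. The same estimate holds for the gated writer.*

*Proof.* By Theorem 1, only the lower bound remains. Fix a causal policy.

Suppose $\gamma\ge\ell^2$. It suffices to show $\Delta(\pi)\ge\max(a,b)$. If $\hat x(t)<t$, then $[t-\hat x(t),t]$ contains an arrival from every source, which gives $\liminf_t\mathrm E[\hat x(t)]\ge H_n/\lambda\ge b$. This interval also contains $n$ completions. Completions can be embedded in a Poisson process of rate $\mu$, which gives $\liminf_t\mathrm E[\hat x(t)]\ge a$.

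Suppose $\gamma<\ell^2$. Let $V'=V(a',b')\ge(1-O(\ln\ell/\ell))V$, and cut time into intervals $J$ of length $R=\ell^2V'\le3\ell^4a$. On each, the conclusion of Lemma 1 holds with probability $1-O(\ell^7/n)$. When it holds, every window $[s,t]\subset J$ with $s<t-\hat x(t)$ is $(a',b')$-complete. Lemma 2, applied to $(a',b')$, then gives
$$\int_J\hat x(t)\,dt\ge(1-4/\ell)V'R.$$
Take expectations and sum over the intervals. ∎

Comparison with (3) shows that selectivity gains a factor of order $\ln n$ when $\rho\ge\ln n$. At fixed load $\rho$, the gain tends to $1+\rho$. By (2), the best number of groups steps from $k$ to $k+1$ at the load $\rho=2k(k+1)\ln n$.

## V. Age Under a Threshold Writer

The most direct way to avoid rewriting fresh sources is the policy $\pi_\theta$, which admits a source $i$ update exactly when the writer is idle and $x_i\ge\theta$.

**Theorem 4.** *Fix $a,b>0$, and let $\mu=n/a$ and $\lambda=(\ln n)/b$. For every sequence of thresholds $\theta_n\ge0$,*
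$$\liminf_{n\to\infty}\Delta(\pi_{\theta_n})\ge(\sqrt a+\sqrt b)^2>V(a,b)=\lim_{n\to\infty}\Delta^*.$$
*When $a=b$, the two constants are $4a$ and $3a$.*

The proof, in Appendix B, shows that a threshold writer spreads its work evenly over time. If it is busy a fraction $p$ of the time, it needs $a/p$ to accumulate the busy time and then $b/(1-p)$ to accumulate the idle time. The gated writer wastes less of each phase by keeping the sources of a group synchronized.

## VI. Numerical Evaluation

The table evaluates the limiting formulas in units of $\min(a,b)$.

| $\gamma$ | Minimizer of (1) | Optimum $V$ | Term $k=1$ of (1) | Threshold lower bound |
|---|---|---|---|---|
| 1 | 1 | 3 | 3 | 4 |
| 4 | 1 or 2 | 7.5 | 7.5 | 9 |
| 9 | 2 | 13.75 | 15 | 16 |
| 16 | 3 | 22.17 | 25.5 | 25 |
| 100 | 7 | 114.64 | 151.5 | 121 |

The term $k=1$ corresponds to collecting one update from every source and then starting again. It is optimal only for $\gamma\le4$. The error term of Theorem 3 decays slowly, so these limits should not be read as predictions for small $n$.

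## VII. Conclusion

For many equal-rate Poisson sources and exponential write times, we found the leading term of the smallest average max-age that a causal, bufferless, non-preemptive writer can maintain. Such a writer must do its writing first and its listening afterwards. Periodic bursts arrange this optimally, and a common age threshold does not.

The exact optimum for a fixed number of sources remains open. So does the case of unequal rates, where the writer can also choose which sources to open first.

## Appendix A: Proof of Theorem 2

In the stated alternating schedules, $F(s)-s$ is uniform between $k$ and $k+1$ periods, which gives equality.

For the lower bound, let $\mathcal A$ be the integral of $F(s)-s$ over a period. This is the area of incomplete windows per period. Reversing time and exchanging busy with idle preserves this area and exchanges $a$ with $b$. After scaling, we may therefore assume $a\ge b=1$.

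### 1. The area on the idle clock

Let a period contain $I_0$ units of idle time. On the idle clock, each busy interval becomes an atom at a point $z_j$, with mass $\nu_j$ equal to its length. Call this periodic measure $\nu$, and write $\langle\cdot\rangle$ for the average over one period of the idle coordinate $y$. Define
$$g(y)=\nu(y,y+1],\qquad f(y)=\min\{u>0:\nu(y,y+u]\ge a\},$$
$$K=\lceil f\rceil,\qquad w=K-f\in[0,1),\qquad D(y)=\nu(y,y+K(y)]-a\ge0 .$$
A period has real length $I_0(1+\langle g\rangle)$.

Let $\sum'$ run over pairs of atoms with $z_j$ in one period and $d_{jl}=z_l-z_j\in(0,1)$. Put
$$G=\frac1{I_0}\sum{}'d_{jl}\,\nu_j\nu_l .$$

If $r$ is the first time with $B(s,r)=a$, then
$$F(s)-s=a+1+I(s,r)+B(r,F(s)).$$
We integrate the last two terms separately over idle and busy starting times.

*Idle $s$, at coordinate $y$.* Here $I(s,r)=f(y)$. Also $B(r,F(s))=\nu(y,y+f+1)-a\ge D(y)$, because $K<f+1$.

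*Busy $s$.* Let $\phi(x)$ be the idle coordinate at cumulative busy time $x$. For almost every starting point $x$, we have $I(s,r)=\phi(x+a)-\phi(x)$, whose integral over a period is $aI_0$. The term $B(r,F(s))$ is the measure of $\{x'>x+a:\phi(x')<\phi(x+a)+1\}$. Its integral is
$$\tfrac12\sum_j\nu_j^2+\sum{}'\nu_j\nu_l=I_0\big(\tfrac12\langle g^2\rangle+G\big),$$
since $I_0\langle g^2\rangle=\sum_j\nu_j^2+2\sum'(1-d_{jl})\nu_j\nu_l$.

Altogether,
$$\mathcal A/I_0\ge(a+1)(1+\langle g\rangle)+a+\tfrac12\langle g^2\rangle+G+\langle f+D\rangle.\tag{7}$$

Let $k$ minimize (1), and set
$$c=V-a-1=k+\frac a{2k}-\frac12,\qquad q=\frac{(c+1)^2}2-a .$$
For every integer $j\ge1$,
$$j+\frac12\Big(\frac aj-c\Big)^2-q=\Big(\frac aj+1\Big)\Big(j+\frac a{2j}-\frac12-c\Big)\ge0,\tag{8}$$
with equality at $j=k$. Subtracting $V(1+\langle g\rangle)$ from (7) and completing the square, we see that it suffices to prove
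$$\langle L\rangle+G\ge0,\qquad\text{where } L=K+D+\tfrac12(g-c)^2-q-(w-\tfrac12).\tag{9}$$

### 2. Two bounds for the fractional part

Let
$$M(y)=\int_{(y,y+1]}(y+\tfrac12-z)\,\nu(dz),$$
so that $|M|\le g/2$. For every 1-Lipschitz function $\Phi$,
$$\langle M\,\Phi(g)\rangle\le G.\tag{10}$$
To see this, let $H(y)=\frac12\int_{(y,y+1]}(z-y)(y+1-z)\,\nu(dz)$. This function is nonnegative, continuous and periodic, and $H'=-M$ except at finitely many points per period. The step function $g$ jumps by $-\nu_j$ at $z_j$ and by $\nu_j$ at $z_j-1$. Integration by parts gives
$$I_0\langle M\Phi(g)\rangle=\int H\,d\Phi(g)\le\sum_j\nu_j\big(H(z_j)+H(z_j-1)\big)=\sum{}'d_{jl}(1-d_{jl})\nu_j\nu_l\le I_0G .$$

Next put $y^*=y+K(y)-1$. The interval $(y^*,y+f]$ has mass at least $a-\nu(y,y^*]=g(y^*)-D(y)$. Each of its points $z$ satisfies $y^*+1-z\ge w(y)$. Since $M(y^*)+g(y^*)/2=\int_{(y^*,y^*+1]}(y^*+1-z)\,\nu(dz)$ and $w\le1$, we obtain
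$$w(y)\,g(y^*)\le M(y^*)+\tfrac12g(y^*)+D(y).\tag{11}$$

### 3. The case $1\le a\le3$

Here $k=1$ and $c=(a+1)/2$, so
$$L=K-1+D+\tfrac12(g-a)(g-1)-(w-\tfrac12).$$
Take $\Phi(g)=1/g$ for $g\ge a$, and $\Phi(g)=(1/a-(a-g))_+$ for $g<a$. This function is 1-Lipschitz.

If $g\ge a$, then $K=1$ and $y^*=y$. By (11), $w-\frac12\le M/g+D$, and so $L\ge-M\Phi(g)$.

If $g<a$, then $K\ge2$. Moreover $(a-g)(g-1)\le\min\{1,a(a-g)\}$, because $a\le3$. Hence
$$L\ge\tfrac12\big(1-(a-g)(g-1)\big)\ge\tfrac12\big(1-a(a-g)\big)_+\ge\tfrac12g\Phi(g)\ge-M\Phi(g).$$
Averaging and applying (10) proves (9).

### 4. The case $a\ge3$

Now (9) follows from the two inequalities
$$\big\langle K+\tfrac14D+\tfrac12(g-c)^2-\tfrac12(2-g)_+^2\big\rangle\ge q,\tag{12}$$
$$\langle w-\tfrac12\rangle\le G+\big\langle\tfrac34D+\tfrac12(2-g)_+^2\big\rangle.\tag{13}$$

*Proof of (12).* Let $\eta=a/k-c$, so that $q=k+\eta^2/2$. By (2), we have $-\frac12\le\eta\le\frac32$ and $c\ge2k-\frac32$. Put $N=k$ if $\eta\ge0$, and $N=k-1$ otherwise. The second case requires $k\ge2$, so $N\ge1$. Condition (2) also gives $a/(k+1)\le c$ and, for $k\ge2$, $c\le a/(k-1)$. Thus
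$$\frac a{N+1}\le c\le\frac aN,\qquad c^2\ge(2N-\tfrac32)^2\ge2N(N-1).\tag{14}$$

Let $\varepsilon=\sqrt{2(q-N-1)_+}$. This equals $\sqrt{(\eta^2-2)_+}$ if $\eta\ge0$, and $|\eta|$ otherwise. We claim
$$\varepsilon\le\tfrac12,\qquad c-\frac a{N+1}\ge\varepsilon,\qquad c-\varepsilon\ge2.\tag{15}$$
The first bound follows from the range of $\eta$. The second follows from (14) and from (8) with $j=N+1$. The third holds for $k\ge2$ because $c\ge\frac52$. For $k=1$ we have $c=1+\eta$ with $1\le\eta\le\frac32$, and then $\varepsilon\le\eta-1$.

Define $h(g)=\frac12(c-g)_+^2-\frac12(c-\varepsilon-g)_+^2$. Then $h\ge0$ and $h(g)\ge\varepsilon(c-g)-\varepsilon^2/2$. By (15),
$$\tfrac12(g-c)^2-\tfrac12(2-g)_+^2\ge\tfrac12(g-c)_+^2+h(g).$$
By shift invariance, the right side has the same average as $U_1+U_2$, where
$$U_1(y)=\frac1{2N}\sum_{j=0}^{N-1}(g(y+j)-c)_+^2,\qquad U_2(y)=\frac1{N+1}\sum_{j=0}^{N}h(g(y+j)).$$
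Both are nonnegative. We show that $K+D/4+U_1+U_2\ge q$ at every $y$, using $\sum_{j<K}g(y+j)=a+D$.

- If $K\ge N+2$, then $K\ge N+1+\varepsilon^2/2\ge q$.
- If $K=N+1$, then (15) gives
$$U_2\ge\varepsilon\Big(c-\frac{a+D}{N+1}\Big)-\frac{\varepsilon^2}2\ge\frac{\varepsilon^2}2-\frac D4,$$
which suffices.
- If $K\le N$, write $i=N-K$ and $e=a/N-c\ge0$. Then $a-Kc=Ne+ic\ge0$. Cauchy–Schwarz on the first $K$ terms gives
$$U_1\ge\frac{(Ne+ic)^2}{2NK}\ge\frac{e^2}2+\frac{i^2c^2}{2NK}\ge\frac{e^2}2+i,$$
where (14) is used when $i\ge1$. So $K+U_1\ge N+e^2/2\ge q$ by (8).

This proves (12).

*Proof of (13).* Take the 1-Lipschitz function $\Phi(g)=\min(3/4,1/g)$. Put
$$\chi(y)=1-g\Phi(g)=(1-\tfrac34g)_+,\qquad\omega(y)=M\Phi(g)+\tfrac12\chi .$$
Then $|\omega|\le\frac12$, and (10) gives $\langle\omega\rangle\le G+\frac12\langle\chi\rangle$. Multiplying (11) by $\Phi(g(y^*))$ and adding $w(y)\chi(y^*)\le\chi(y^*)$ yields
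$$w(y)-\tfrac12\le\omega(y^*)+\tfrac34D(y).\tag{16}$$

The map $y\mapsto y^*$ need not be injective, so let $\mathcal E=\{y:y^*=(y+1)^*\}$. Since $y+f(y)$ is nondecreasing, $y^*$ is nondecreasing along each coset $y+\mathbb Z$. The map preserves these cosets, and it is therefore injective off $\mathcal E$.

The map is a piecewise translation that commutes with the period shift. Hence the image of $\mathcal E^c$ omits a set of density exactly $\langle\mathbf 1_{\mathcal E}\rangle$, and
$$\langle\omega(y^*)\mathbf 1_{\mathcal E^c}\rangle\le\langle\omega\rangle+\tfrac12\langle\mathbf 1_{\mathcal E}\rangle .$$
Using (16) off $\mathcal E$ and $w-\frac12\le\frac12$ on $\mathcal E$, we get
$$\langle w-\tfrac12\rangle\le G+\tfrac12\langle\chi\rangle+\langle\mathbf 1_{\mathcal E}\rangle+\tfrac34\langle D\,\mathbf 1_{\mathcal E^c}\rangle .$$
On $\mathcal E$ we have $D(y)=g(y)+D(y+1)\ge g(y)$, so $1\le\frac34D+\chi$ there. Consequently
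$$\langle w-\tfrac12\rangle\le G+\langle\tfrac34D+\tfrac32\chi\rangle .$$
Finally, $\frac32\chi\le\frac12(2-g)_+^2$. This is trivial for $g\ge4/3$, and otherwise the difference is $\frac12g^2-\frac78g+\frac12>0$. This proves (13) and the theorem. ∎

## Appendix B: Proof of Theorem 4

Constants here may depend on $a$ and $b$, but not on $n$, $t$ or $\theta=\theta_n$.

Let $A(t)$ count the admissions up to time $t$. Admissions of one source are at least $\theta$ apart. For $t\ge\theta$, the idle writer therefore admits at rate $\lambda Q(t)$, where
$$Q(t)=n-A(t)+A(t-\theta).$$
Put $\psi(x)=\lambda x/(\lambda x+\mu)$ and $p(t)=\psi(Q(t))$, and note that $0\le\psi'\le\lambda/\mu$. Let $h=n^{-1/3}$ and $\delta=\ell h$. Write $dX=X(t+h)-X(t)$ and $dB=B(t,t+h)$.

**Short intervals.** Admissions and completions in an interval differ by at most one, so $\|dA\|_2=O(\mu h)$. The oscillation of $Q$ on $[t,t+h]$ thus has $L^2$ norm $O(\mu h)$. The compensated admission and completion counts over this interval have variance $O(\mu h)$. Hence, with errors measured in $L^2$,
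$$dA=\mu\,dB+O(\sqrt{\mu h}),\qquad dA=\lambda Q(t)(h-dB)+O(\sqrt{\mu h}+\lambda\mu h^2).$$
Both errors are $O(\mu h\delta)$. Solving gives $dB=h(p(t)+O(\delta))$ and $dA=\mu h(p(t)+O(\delta))$. For $t\ge2\theta$ it follows that
$$dQ=\mu h\big(p(t-\theta)-p(t)+O(\delta)\big).\tag{17}$$

**The busy fraction is nearly constant.** Let $\operatorname{Av}$ denote the limsup of the time average of an expectation, at fixed $n$. Let $\Psi'=\psi$. Taylor's formula and (17) give
$$\frac{\mathrm E[d\Psi(Q)]}{\mu h}=-\tfrac12\mathrm E\big[(p(t-\theta)-p(t))^2\big]+\tfrac12\mathrm E\big[p(t-\theta)^2-p(t)^2\big]+O(\delta).$$
Since $\Psi(Q)$ and $p$ are bounded, the left side and the second term on the right have time average zero. Thus $\operatorname{Av}[(p(t-\theta)-p(t))^2]=O(\delta)$. By (17),
$$\operatorname{Av}|dp|\le(\lambda/\mu)\operatorname{Av}|dQ|=O(\ell h\sqrt\delta).$$

Let $R=(\sqrt a+\sqrt b)^2$ and $\xi(t)=\sup_{0\le u\le R}|B(t,t+u)-p(t)u|$. Summing the estimates for $dp$ and $dB$ over $\lceil R/h\rceil$ consecutive steps gives
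$$\operatorname{Av}\xi=O(\ell\sqrt\delta+\delta+h)\to0\qquad(n\to\infty).\tag{18}$$

**The age bound.** Fix a small $\epsilon>0$ and a time $t>2\theta$. Suppose that $\xi(t)\le\epsilon$ and that the conclusion of Lemma 1 holds on $[t,t+R]$.

If $\hat x(t+R)<R$, the window of length $\hat x(t+R)$ ending at $t+R$ is $(a',b')$-complete. Its two parts have lengths $u$ and $v$ with $p(t)u\ge a'-2\epsilon$ and $(1-p(t))v\ge b'-2\epsilon$. By Cauchy–Schwarz,
$$\hat x(t+R)=u+v\ge\big(\sqrt{a'-2\epsilon}+\sqrt{b'-2\epsilon}\big)^2 .$$
The same lower bound is immediate if $\hat x(t+R)\ge R$.

By Lemma 1, (18) and Markov's inequality, the time-averaged probability that either supposition fails tends to zero. Letting $n\to\infty$ and then $\epsilon\to0$ proves $\liminf_n\Delta(\pi_{\theta_n})\ge R$.

Finally, take $k=\lfloor\sqrt\gamma\rfloor>\sqrt\gamma/2$ in (1). Then
$$\frac{V}{\min(a,b)}\le\gamma+\frac\gamma{2k}+k+\frac12<(\sqrt\gamma+1)^2,$$
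which is the strict inequality. The limit of $\Delta^*$ is given by Theorem 3. ∎
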